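# Choosing a direction for a multivariate incremental effect: Minimax rates under a small Gelbrich budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential tilts of a $q$-dimensional exposure can be compared by requiring each to move the exposure distribution by the same Gelbrich distance $c$. Huang et al. (2026) ask which such tilt is most beneficial and which is most efficiently estimable, but their minimax theory concerns one prespecified tilt. We determine how well both directions can be learned from $n$ observations. We assume bounded outcomes, boundedly many covariate strata with bounded effects on the first two exposure moments, and well-conditioned exposures satisfying a log-Sobolev inequality. We take $q$ above a constant and $c$ below a constant. The minimax regret for the most beneficial direction has order $c\min\{1,\sqrt{q/n}+q^3/n^2\}$. The minimax excess variance of the density ratio for the most efficient direction has order $c^2\min\{1,\sqrt{q/n}+q^{3/2}/n\}$. Both problems therefore require $n\gg q^{3/2}$, although a tilt has only $q$ parameters. This threshold persists when the outcome regression, exposure mean and exposure covariance are all known. Our upper bounds make no claim of computational efficiency.

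## 1 Introduction

Studies of environmental mixtures are often meant to tell a regulator which combination of pollutants to reduce. Interventions that fix every pollutant at a chosen level are poorly suited to this question, because many combinations never occur in the data. Incremental interventions instead reweight the observed exposure distribution. They were introduced for binary treatments by Kennedy (2019) and extended to continuous ones by Díaz and Hejazi (2020). Schindl et al. (2024) quantified how the estimation error for a scalar exposure grows with the tilt, and Agniel et al. (2026) treat vectors of binary exposures.

For a continuous mixture, Huang et al. (2026) give all candidate tilts the same size, measured by the Gelbrich (1990) distance. Their primary estimand is the tilt of that size with the lowest mean outcome. They also consider the tilt whose density ratio has the lowest variance, which they identify for Gaussian exposures. For a fixed tilt $\delta$, they prove a minimax lower bound of order $\delta^\top\Sigma_{W\mid X}\delta/n$ on the mean squared error. For the search over tilts they prove a stationarity guarantee. These results leave open how much data is needed to find a good direction.

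Existing theory suggests that a sample size proportional to $q$ should suffice. Policy learning over a known class of complexity $q$ typically has regret $\sqrt{q/n}$ (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Chen et al. (2026) proved that the squared Gelbrich distance between an unknown Gaussian law and a known one can also be estimated at the optimal rate $\sqrt{q/n}$, although the plug-in estimator has bias $q^2/n$.

We show that the correct threshold is $q^{3/2}$. For small budgets and the regular model of Section 2.2, we obtain matching upper and lower bounds for both directions, with no logarithmic gaps. The additional cost arises because the set of tilts that meet the budget depends on the unknown third moments of the mixture. To our knowledge, these are the first minimax rates that account for estimating this set. Attaining the rate for the optimal direction requires a two-stage procedure, whose regret is quadratic in the error of the estimated constraint.

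The closest precedent for our lower bound is Cai and Zhang (2018), who determined when the shorter singular vector of a noisy rectangular matrix can be recovered. We embed a problem of that type, with a matrix of order $q\times q^2$, in the exposure distribution. Our estimator of a single distance uses resolvents and independent batches, as does that of Chen et al. (2026). The expression $q^3/n^2$ also occurs in their paper, as the removable bias of one particular estimator, whereas here it bounds every procedure. Our second stage uses the Gaussian width of a set of gradients, a complexity measure due to Eldan (2018).

## 2 Exposure Shifts under a Gelbrich Budget

### 2.1 Optimal and Efficient Directions

We observe $n$ independent copies of $Z=(X,W,Y)\sim P$, with covariates $X$, exposures $W\in\mathbb R^q$ and outcome $Y$. The tilt $\delta\in\mathbb R^q$ multiplies the conditional exposure density $f(w\mid x)$ by
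$$
r_\delta(w,x)=\frac{e^{\delta^\top w}}{\nu_\delta(x)},\qquad \nu_\delta(x)=\mathbb E[e^{\delta^\top W}\mid X=x].
$$
Define
$$
\theta(\delta)=\mathbb E[(r_\delta-1)Y],\qquad V(\delta)=\mathbb E[(r_\delta-1)^2].
$$
Under consistency and no unmeasured confounding, $\theta(\delta)$ is the incremental effect. The quantity $V(\delta)$ is the variance of the density ratio.

Let $\Sigma=\operatorname{Var}(W)$. Write $m(\delta)$ and $D(\delta)$ for the changes that the tilt produces in the marginal mean and covariance of $W$. The squared Gelbrich size of the tilt is
$$
G(\delta)=|m(\delta)|^2+\operatorname{tr}\Big[2\Sigma+D(\delta)-2\big\{\Sigma^{1/2}(\Sigma+D(\delta))\Sigma^{1/2}\big\}^{1/2}\Big],
$$
and the tilts that meet the budget form the set $\mathcal M_c=\{\delta:G(\delta)=c^2\}$.

In the model below and for small $c$, each unit vector $u$ has exactly one positive multiple $\delta_u\in\mathcal M_c$ (Lemma 2). We evaluate a direction by its regret or by its excess variance,
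$$
\operatorname{Reg}(u)=\theta(\delta_u)-\min_{\mathcal M_c}\theta,\qquad
\operatorname{Exc}(u)=V(\delta_u)-\min_{\mathcal M_c}V.
$$
These losses give the analyst the correct length of the tilt for free. Our procedure for the optimal direction also estimates that length.

### 2.2 Statistical Model

Fix $K\ge6$ and a positive integer $J\le K$, and let $\Sigma_{W\mid X}=\mathbb E\{\operatorname{Var}(W\mid X)\}$. The model $\mathcal P$ consists of the laws satisfying the following conditions.

**(A1) Bounded outcomes.** $|Y|\le1$.

**(A2) Concentrated exposures.** Each conditional law of $W$ satisfies the log-Sobolev inequality $\operatorname{Ent}(h^2)\le2K\,\mathbb E|\nabla h|^2$ for all smooth $h$.

**(A3) Controlled moments.** $\Sigma_{W\mid X}\succeq K^{-1}I$, $\ |\mathbb E(W\mid X)|\le K$, and $\|\operatorname{Var}(W\mid X)-\Sigma_{W\mid X}\|_F\le K$.

**(A4) Finitely many strata.** $X\in\{1,\dots,J\}$, and each value has probability at least $1/K$.

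Condition (A2) covers strongly log-concave laws, uniform laws on cubes, and bounded perturbations of either. The last part of (A3) is automatic in the location-shift model fitted by Huang et al. (2026).

Throughout, $q\ge2$. The letters $C$ and $\kappa$ denote positive constants that depend only on $K$ and may change between occurrences. The constants $c_0$, $q_0$, $R$ and $r_0$ also depend only on $K$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

### 2.3 The Role of Third Moments

The following calculation motivates the results and is not used in the proofs. With no covariates, $\mathbb EW=0$ and $\Sigma=I$,
$$
G(\delta)=|\delta|^2+\tfrac14\big\|\mathbb E[(\delta^\top W)WW^\top]\big\|_F^2+O(|\delta|^3).
$$
Both displayed terms are quadratic in $\delta$, so third moments matter however small the budget is.

Tilting a harmful pollutant may change the correlations among other pollutants, and the budget charges for that change. A suitable tilt of harmless pollutants can undo part of it and release some budget. Finding this compensating tilt amounts to finding a singular vector of the $q\times q^2$ matrix of third moments.

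## 3 Estimation

Our estimators use (A4) only to estimate the normalizing constant. We therefore work in any known model $\mathcal P'$ whose laws satisfy (A1)–(A3) and for which the following condition holds. The radius $R$ is fixed in Lemma 1.

**(N) Estimable normalizer.** For each $z\in\mathbb C^q$ with $|z|=R$, there is an estimator $\widehat\nu_z$, based on $\lfloor n/4\rfloor$ observations and jointly measurable in $z$ and the data, such that
$$
\big\|\,\|\widehat\nu_z-\nu_z\|_{L^2(P_X)}\big\|_q\le\zeta\qquad\text{for all }P\in\mathcal P'.
$$

This condition concerns regressions of the real and imaginary parts of $e^{z^\top W}$ on $X$. For $\mathcal P$ it holds with $\zeta=C\sqrt{q/n}$ (Appendix B.1). Set
$$
\gamma=\sqrt{q/n}+\zeta .
$$

### 3.1 Estimating the Size of a Shift

Let $\mathbb B=\{\delta\in\mathbb R^q:|\delta|\le r_0\}$ be the ball of Lemma 2, which contains $\mathcal M_c$. For a subspace $L$, let $[F]_L$ be the $C^2$ norm of the restriction of $F$ to $L\cap\mathbb B$, with derivatives measured in operator norm. We omit the subscript when $L=\mathbb R^q$.

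**Proposition 1 (Estimation over a subspace).** *Assume (A1)–(A3) and (N). Let $2\le p\le q$ and $\dim L\le p$. There are estimators based on $\lfloor n/2\rfloor$ observations such that, uniformly over $\mathcal P'$,*
$$
\big\|[\widehat G-G]_L\big\|_p\le C\Big(\gamma+\frac{q\sqrt p}{n}\Big),\qquad
\big\|[\widehat\theta-\theta]\big\|_q+\big\|[\widehat V-V]\big\|_q\le C\gamma .
$$
*Each of $\widehat G,\widehat\theta,\widehat V$ is the corresponding function of some law in $\mathcal P'$.*

Thus one direction can be calibrated with relative error $\gamma$, and all directions simultaneously with relative error $\gamma+q^{3/2}/n$. The proof is in Appendix B.2.

### 3.2 Optimizing over an Estimated Manifold

Minimizing $\widehat\theta$ subject to $\widehat G=c^2$ gives a regret bound of order $c(\gamma+q^{3/2}/n)$. The following procedure squares the second term. It is needed only when $q^{-1/2}<\gamma\le1/10$.

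1. From the first half of the sample, compute $\widehat\theta$ and $\widehat G$ with $L=\mathbb R^q$ and $p=q$. Let $\widehat\delta_u$ be the positive multiple of $u$ with $\widehat G(\widehat\delta_u)=c^2$.
2. Start a list $\mathcal U$ with a minimizer $u_0$ of $\widehat\theta(\widehat\delta_u)+c|\nabla\widehat\theta(\widehat\delta_u)|^2$.
3. Take a maximal $\gamma$-separated subset of $\{\nabla\widehat\theta(\delta):\delta\in\mathbb B\}$. For each nonzero $g$ in it, add to $\mathcal U$ the two directions $u$ for which $\nabla\widehat G(\widehat\delta_u)$ is a multiple of $g$.
4. For each $u\in\mathcal U$, use the second half of the sample to estimate $G$ with $L=\mathbb Ru$ and $p=\gamma^{-2}$. Let $\check\delta_u$ be the positive multiple of $u$ at which this estimate equals $c^2$. Return a direction $\widehat u\in\mathcal U$ that minimizes $\widehat\theta(\check\delta_u)$, together with the tilt $\check\delta_{\widehat u}$.

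If $\theta$ is nearly flat at the optimum, errors in the budget have little effect and $u_0$ is a good direction. Otherwise, the Lagrange condition locates the optimum, and Step 3 lists a direction close to it. The list has at most $\exp(C/\gamma^2)$ elements in every dimension, which is few enough for Step 4 to calibrate them all with relative error $\gamma$.

## 4 Minimax Rates

### 4.1 Optimal Shifts

**Theorem 1 (Minimax regret).** *Let $\mathcal P$ be the model defined by (A1)–(A4). For $q\ge q_0$, $n\ge1$ and $0<c\le c_0$,*
$$
\inf_{\widehat u}\sup_{P\in\mathcal P}\mathbb E_P\operatorname{Reg}(\widehat u)\ \asymp\ c\,\min\Big\{1,\ \sqrt{\frac qn}+\frac{q^3}{n^2}\Big\},
$$
*with constants depending only on $K$. The lower bound $\kappa c\min\{1,q^3/n^2\}$ already holds in a submodel where:*

- *$X$ is independent of $(W,Y)$, $\ \mathbb EW=0$ and $\Sigma=I$;*
- *the density of $W$ is between $1/2$ and $3/2$ times the uniform density on $[-\sqrt3,\sqrt3]^q$;*
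- *$Y\in\{-1,1\}$, and $\mathbb E(Y\mid W)$ is half the first coordinate of $W$.*

For small $\varepsilon$, regret $\varepsilon c$ is therefore attainable exactly when $n$ is at least of order
$$
\frac q{\varepsilon^2}+\frac{q^{3/2}}{\sqrt\varepsilon}.
$$
When $n\lesssim q^{3/2}$, the worst-case regret has the same order as that of a direction chosen without data. The usual rate $\sqrt{q/n}$ takes over only at $n\asymp q^{5/3}$. The submodel has no confounding and no positivity problem, and it is known which pollutant is harmful. Its difficulty comes entirely from the budget.

### 4.2 Efficient Shifts

**Theorem 2 (Minimax excess variance).** *In the same model, for $q\ge q_0$, $n\ge1$ and $0<c\le c_0$,*
$$
\inf_{\widehat u}\sup_{P\in\mathcal P}\mathbb E_P\operatorname{Exc}(\widehat u)\ \asymp\ c^2\min\Big\{1,\ \sqrt{\frac qn}+\frac{q^{3/2}}{n}\Big\}.
$$
*For $n\le q^2$, the lower bound holds in a submodel with $\mathbb EW=0$, $\Sigma=I$ and $X,W,Y$ independent.*

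For Gaussian exposures the efficient direction is a leading eigenvector of the covariance matrix, and Huang et al. (2026) adopt that direction in general. Theorem 2 gives the cost of finding the true minimizer without normality. The error in the constraint enters linearly because $V$ can be almost constant on $\mathcal M_c$.

### 4.3 Shifts of a Subset of Exposures

Suppose that only the first $k$ coordinates of $\delta$ may be nonzero. Let $\mathcal R_k$ be the minimax regret over $\mathcal P$ when both the chosen and the optimal direction are restricted in this way.

**Corollary 1 (Restricted search).** *For $q_0\le k\le q$ and $0<c\le c_0$,*
$$
\kappa\min\Big\{1,\frac{kq^2}{n^2}\Big\}\le\frac{\mathcal R_k}{c}\le C\Big(\sqrt{\frac qn}+\frac{q\sqrt k}{n}\Big).
$$
*Hence $\mathcal R_k/c\to0$ if and only if $n/(q\sqrt k)\to\infty$.*

Exposures that are neither harmful nor targeted can thus raise the required sample size merely by being included in the budget.

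### 4.4 General Covariates

**Theorem 3 (Upper bounds with an estimated normalizer).** *Assume (A1)–(A3) and (N), and let $0<c\le c_0$. There are estimated directions $\widehat u,\widehat u'$ and an estimated tilt $\check\delta$ such that, uniformly over $\mathcal P'$,*
$$
\mathbb E\operatorname{Reg}(\widehat u)\le Cc\Big(\gamma+\frac{q^3}{n^2}\Big),\qquad
\mathbb E|\check\delta-\delta_{\widehat u}|\le Cc\gamma,\qquad
\mathbb E\operatorname{Exc}(\widehat u')\le Cc^2\Big(\gamma+\frac{q^{3/2}}n\Big).
$$

Appendix B proves Theorem 3 and all the other upper bounds. Appendix C proves the lower bounds.

## 5 Discussion

The choice of distance used to compare interventions affects the sample size needed to choose between them. The covariance term of the Gelbrich formula is responsible for the exponent $3/2$. If the budget is $|m(\delta)|=c$ instead, the same proofs apply without the term $q\sqrt p/n$ in Proposition 1, and both normalized losses are at most $C\sqrt{q/n}$. For large mixtures this favors a budget on mean shifts, unless changes in covariance are themselves costly.

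Our budgets are bounded by a constant that does not shrink with $n$ or $q$, and we do not treat larger ones. We also do not track the dependence on $K$, which matters for nearly collinear pollutants, so the rates give no numerical guidance for a mixture of five components. Whether a polynomial-time procedure can attain them remains open.

## Appendix A: Analytic and geometric properties of the tilted model

This appendix assumes (A1)–(A3). We use the following published results.

- A log-Sobolev inequality with constant $K$ implies the Poincaré inequality $\operatorname{Var}h\le K\,\mathbb E|\nabla h|^2$. It also implies $\|h-\mathbb Eh\|_p\le C\sqrt p\,\||\nabla h|\|_p$ for $p\ge2$ (Aida and Stroock, 1994).
- The operator norm of a real symmetric multilinear form $T$ on a Euclidean space equals $\sup_{|u|=1}|T(u,\dots,u)|$ (Banach, 1938).
- If a set contains $M$ points that are $\gamma$-separated and $g$ is standard normal, then $\mathbb E\sup_x g^\top x\ge\kappa\gamma\sqrt{\log M}$, where $x$ ranges over the set. This is Sudakov's inequality.

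For Sudakov's inequality, Bernstein's inequality and Gaussian concentration, see Boucheron et al. (2013).

### A.1 Moments and complex tilts

For independent observations $Z_1,\dots,Z_4$, define
$$
\xi=\Big(Y_1-Y_3,\ W_1-W_3,\ \tfrac12(W_1-W_2)^{\otimes2}-\tfrac12(W_3-W_4)^{\otimes2}\Big),\qquad
\omega_z=r_z(W_1,X_1)\,r_z(W_2,X_2).
$$
We regard $\xi$ as a Euclidean vector, with the Frobenius norm on its last component. Then
$$
\mathbb E\xi=0,\qquad (\theta,m,D)(z)=\mathbb E[\omega_z\xi].\tag{1}
$$

Call $(\Sigma,D)$ *admissible* if $\Sigma$ is real symmetric with $K^{-1}I\preceq\Sigma\preceq2K^2I$, and $D$ is complex symmetric with $\|D\|_{\rm op}\le1/(2K)$. The true $\Sigma$ satisfies these bounds by (A2) and (A3). For an admissible pair, put
$$
H_{s,t}=(\Sigma+sD+t^2\Sigma^{-1})^{-1},\qquad
\mathcal K_{\Sigma,D}[A,B]=\frac2\pi\int_0^1\!\!\int_0^\infty(1-s)\operatorname{tr}(H_{s,t}AH_{s,t}B)\,dt\,ds .
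$$
Since $\|H_{s,t}\|_{\rm op}\le C/(1+t^2)$, the resolvent identity gives
$$
\|\mathcal K_{\Sigma,D}\|\le C,\qquad
\|\mathcal K_{\Sigma,D}-\mathcal K_{\Sigma',D'}\|\le C\big(\|\Sigma-\Sigma'\|_{\rm op}+\|D-D'\|_{\rm op}\big).\tag{2}
$$
Here the norm of a bilinear form is taken relative to the Frobenius norm.

**Lemma 1 (Holomorphic extension).** *For every unit vector $a$ and $p\ge1$, $\|\langle a,\xi\rangle\|_p\le Cp$. Moreover, there is $R>0$ such that $\theta,m,D,V,G$ extend holomorphically to $\{z\in\mathbb C^q:|z|<2R\}$. On this ball,*
$$
|\nu_z-1|\le\tfrac12,\qquad \mathbb E[|e^{z^\top W}|^8\mid X]\le C,\qquad
|\theta|+|m|+\|D\|_F\le\frac1{2K},\qquad |G|+|V|\le C|z|^2,
$$
*and*
$$
G=m^\top m+\mathcal K_{\Sigma,D}[D,D].\tag{3}
$$

*Proof.* *Moments.* Conditionally on $X$, the Aida–Stroock inequality and (A3) give $\|b^\top W\|_p\le C\sqrt p\,|b|$. Summing over the rows of a symmetric matrix $A$ gives $\||AW|\|_p\le C\sqrt p\,\|A\|_F$. A second application of the inequality yields
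$$
\|W^\top AW-\mathbb E(W^\top AW\mid X)\|_p\le Cp\|A\|_F .
$$
By (A3), $\mathbb E(W^\top AW\mid X)$ differs from $\operatorname{tr}(A\Sigma_{W\mid X})$ by at most $C\|A\|_F$. Conditioning on $W_2$ also gives $\|W_1^\top AW_2\|_p\le Cp\|A\|_F$. These bounds prove the first claim. By duality, every complex random variable $\omega$ satisfies
$$
|\mathbb E[\omega\xi]|\le C\|\omega\|_2.\tag{4}
$$

*Complex tilts.* For $|z|\le1$, the inequality $|e^y-1|\le|y|e^{|y|}$ gives $\|e^{z^\top W}-1\|_8\le C|z|$ conditionally on $X$. For small $R$ we therefore have $|\nu_z-1|\le1/2$ and $\|r_z-1\|_8\le C|z|$. Dominated convergence shows that $V$ and the right side of (1) are holomorphic. Also $|V|\le C|z|^2$. Applying (4) to $\omega_z-1$ gives $|\theta|+|m|+\|D\|_F\le C|z|$, which is at most $1/(2K)$ after decreasing $R$.

*The covariance term.* For real admissible $D$, let
$$
M_s=\Sigma^{1/2}(\Sigma+sD)\Sigma^{1/2},\qquad \beta(s)=\operatorname{tr}(2\Sigma+sD-2M_s^{1/2}).
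$$
Then $\beta(0)=\beta'(0)=0$. The formula $M^{-1/2}=\frac2\pi\int_0^\infty(M+t^2I)^{-1}dt$ gives
$$
\beta'(s)=\operatorname{tr}D-\frac2\pi\int_0^\infty\operatorname{tr}(H_{s,t}D)\,dt,\qquad
\beta''(s)=\frac2\pi\int_0^\infty\operatorname{tr}(H_{s,t}DH_{s,t}D)\,dt .
$$
Taylor's formula for $\beta(1)$ proves (3) for real tilts. The right side of (3) is holomorphic, and by (2) it is bounded by $C|z|^2$. ∎

### A.2 The constraint surface

**Lemma 2 (Curvature).** *There are $0<r_0\le\min\{R/2,1/(2\sqrt K)\}$ and $c_0>0$ with the following properties. On $\mathbb B=\{|\delta|\le r_0\}$, the derivatives of $\theta,G,V$ up to order three have norm at most $C$, and $\nabla^2G\succeq K^{-2}I$. For $c\le c_0$, each ray from the origin meets $\mathcal M_c$ exactly once, in the interior of $\mathbb B$, and $|\delta|\asymp|\nabla G(\delta)|\asymp c$ on $\mathcal M_c$.*

*Write $N=\nabla G/|\nabla G|$, and let $\delta^*$ minimize $\theta$ on $\mathcal M_c$. For all $\delta,\delta'\in\mathcal M_c$:*

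*(a) $|\delta-\delta'|\le Cc\,|N(\delta)-N(\delta')|$, and $N$ maps $\mathcal M_c$ onto the unit sphere;*

*(b) $\theta(\delta)-\theta(\delta^*)\le C|\delta-\delta^*|^2/c$;*

*(c) if $|\nabla\theta(0)|\ge1/2$, then $\theta(\delta)-\theta(\delta^*)\ge\kappa|\delta-\delta^*|^2/c$.*

*Proof.* *Derivatives.* Let $F$ be $\theta$, $G$, $V$, or $a^\top m$ for a unit vector $a$. Let $F_j$ be its homogeneous Taylor term of degree $j$. Cauchy's estimate gives $|F_j(u)|\le CR^{-j}$ for unit $u$. By Banach's theorem, the $i$th derivative of $F_j$ on $\{|\delta|\le R/2\}$ has norm at most
$$
j^i(R/2)^{j-i}\sup_{|u|=1}|F_j(u)|.\tag{5}
$$
Summing over $j$ bounds the derivatives of $F$. Since $m(\delta)=\Sigma_{W\mid X}\delta+O(|\delta|^2)$ and $G\ge|m|^2$, we have $\nabla^2G(0)\succeq2K^{-2}I$. The Hessian bound on $\mathbb B$ follows for small $r_0$.

*Location of the surface.* The function $t\mapsto u^\top m(tu)$ is nondecreasing, because its derivative is an expected tilted variance. For $t\ge r_0$ and $r_0$ small, it is at least $r_0/(2K)$, and so is $\sqrt{G(tu)}$. Hence $\mathcal M_c$ lies inside $\mathbb B$ for small $c_0$. Strong convexity, together with $G(0)=0$ and $\nabla G(0)=0$, gives the remaining claims of the first paragraph.

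*Part (a).* Strong convexity and $G(\delta)=G(\delta')$ give $N(\delta)^\top(\delta-\delta')\ge\kappa|\delta-\delta'|^2/c$. Add the same inequality with the points exchanged and apply Cauchy–Schwarz. Surjectivity follows by maximizing a linear function over $\{G\le c^2\}$.

*Parts (b) and (c).* The Lagrange condition is $\nabla(\theta+\lambda G)(\delta^*)=0$, with $|\lambda|\le C/c$. Taylor's theorem for $\theta+\lambda G$ gives (b). Under the hypothesis of (c), $|\nabla\theta|\ge1/4$ on $\{G\le c^2\}$ for small $c_0$. The minimum over this convex body is then attained on its boundary, so $\lambda\ge\kappa/c$. For small $c_0$, $\nabla^2(\theta+\lambda G)\succeq(\kappa/c)I$ on $\mathbb B$, which gives (c). ∎

In particular, every direction satisfies
$$
\operatorname{Reg}(u)\le Cc,\qquad \operatorname{Exc}(u)\le Cc^2.\tag{6}
$$

### A.3 Gradients of the incremental effect

**Lemma 3 (Dimension-free entropy).** *Every $\gamma$-separated subset of $\{\nabla\theta(\delta):\delta\in\mathbb B\}$ has at most $\exp(C/\gamma^2)$ elements.*

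*Proof.* Expand $r_z=\sum_{j\ge0}\langle a_j(w,x),z^{\otimes j}\rangle$ with symmetric tensors $a_j$. Up to factorials, these are the Appell polynomials of $f(\cdot\mid x)$. For a symmetric $j$-tensor $T$, put $h_T=\langle a_j,T\rangle$.

Since $\mathbb E(r_z\mid X)=1$, we have $\mathbb E(h_T\mid X)=0$ for $j\ge1$. Since $\partial_{w_i}r_z=z_ir_z$, we have $\partial_{w_i}h_T=h_{T_i}$, where $T_i=T(e_i,\cdot)$. The Poincaré inequality and induction on $j$ give
$$
\mathbb E(h_T^2\mid X)\le K\sum_i\mathbb E(h_{T_i}^2\mid X)\le K^j\|T\|_F^2 .
$$
By duality, the Taylor coefficients $\Theta_j=\mathbb E[Ya_j]$ of $\theta$ satisfy $\|\Theta_j\|_F\le K^{j/2}$. For a standard normal vector $g$,
$$
\mathbb E\sup_{\delta\in\mathbb B}g^\top\nabla\theta(\delta)
\le\sum_{j\ge1}jr_0^{j-1}\,\mathbb E\|\Theta_j(g,\cdot)\|_F
\le\sum_{j\ge1}jr_0^{j-1}K^{j/2}\le C .
$$
Sudakov's inequality completes the proof. ∎

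## Appendix B: Upper bounds

If $\gamma>1/10$, Proposition 1 and Theorem 3 follow from Lemma 2 and (6) with estimators that ignore the data. We therefore assume $\gamma\le1/10$, so that $n\ge100q$. We repeatedly use
$$
\Big\|\max_{i\le M}|A_i|\Big\|_p\le M^{1/p}\max_{i\le M}\|A_i\|_p.\tag{7}
$$

### B.1 Estimation at one complex tilt

The first lemma is a standard form of truncated importance sampling; compare Ionides (2008).

**Lemma 4 (Truncated means).** *Let $(\omega_i,h_i)_{i\le M}$ be i.i.d. complex pairs with $\|\omega\|_4\le C$ and $\|h\|_j\le Cj$ for all $j\ge1$. For $p\ge2$ and $\tau=\sqrt{M/p}$,*
$$
\Big\|\frac1M\sum_i\omega_i\mathbf 1\{|\omega_i|\le\tau\}h_i-\mathbb E[\omega h]\Big\|_p\le C\sqrt{p/M}.
$$

*Proof.* The bias is at most $\mathbb E[|\omega|^2|h|]/\tau\le C/\tau$. For $j\ge2$, the $j$th absolute moment of a summand is at most
$$
\tau^{j-2}\|\omega\|_4^2\|h\|_{2j}^j\le j!\,C^j\tau^{j-2}.
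$$
Bernstein's inequality bounds the centered average in $L^p$ by $C(\sqrt{p/M}+\tau p/M)$. ∎

We call this estimator the *level-$p$ mean*. It is linear in $h$, so it applies to vectors, and the lemma controls each fixed linear functional of its error.

To verify (N) under (A4), take level-$q$ means for $\mathbb E[e^{z^\top W}\mathbf 1\{X=j\}]$ and $P(X=j)$. Raise the second estimate to $1/K$ if it is smaller, and take the ratio. Since $J\le K$, this gives $\zeta=C\sqrt{q/n}$.

**Lemma 5 (One tilt).** *For $|z|=R$ and $2\le p\le q$, there are estimators based on $\lfloor n/2\rfloor$ observations with*
$$
\|\widetilde\theta(z)-\theta(z)\|_q+\|\widetilde V(z)-V(z)\|_q\le C\gamma,\qquad
\|\widetilde G(z)-G(z)\|_p\le C\big(\gamma+q\sqrt p/n\big).
$$

*Proof.* *Estimated weights.* Compute $\widehat\nu_z$ and project its values onto the disc $|\nu-1|\le1/2$. Let $\widehat\zeta$ be its $L^2(P_X)$ error, and let $\widehat r,\widehat\omega$ be the resulting versions of $r_z,\omega_z$. Conditionally on $\widehat\nu_z$, Lemma 1 gives
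$$
\|\widehat r\|_8+\|\widehat\omega\|_4\le C,\qquad \|\widehat r-r_z\|_2+\|\widehat\omega-\omega_z\|_2\le C\widehat\zeta .
$$
Put $(\theta^\circ,m^\circ,D^\circ)=\mathbb E[\widehat\omega\xi\mid\widehat\nu_z]$. By (4), this vector is within $C\widehat\zeta$ of $(\theta,m,D)(z)$, and $\|D^\circ\|_F\le C$. Divide the remaining observations into three folds of $\lfloor n/48\rfloor$ quadruples.

*Linear quantities.* Let $(\widetilde\theta,\widetilde m,\widetilde D_1)$ be the level-$q$ mean of $\widehat\omega\xi$ on fold 1. Lemma 4 and (7), applied on a $1/4$-net of the sphere with at most $9^q$ points, give
$$
\big\|\,|\widetilde\theta-\theta^\circ|+|\widetilde m-m^\circ|+\|\widetilde D_1-D^\circ\|_{\rm op}\big\|_q\le C\sqrt{q/n}.\tag{8}
$$
The same argument with weight one shows that the average of $\frac12(W_1-W_2)^{\otimes2}$ on fold 1 estimates $\Sigma$ in operator norm at this rate. Lemma 4 with weight $\widehat r^{\,2}$ and $h=1$ estimates $V(z)+1$ with $L^q$ error $C\gamma$.

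Project $\widetilde m$ onto the unit ball. Replace the estimates of $(\Sigma,D)$ by a nearest admissible pair in operator norm, and let $\widetilde{\mathcal K}$ be the resulting form. These changes at most double the errors. By (2), both $\widetilde m^\top\widetilde m-m^\top m$ and $\|\widetilde{\mathcal K}-\mathcal K_{\Sigma,D}\|$ have $L^q$ norm at most $C\gamma$.

*The covariance term.* Estimate $D^\circ$ by a level-$q$ mean $\widetilde D_2$ on fold 2 and a level-$p$ mean $\widetilde D_3$ on fold 3. Set
$$
\widetilde G=\widetilde m^\top\widetilde m+\widetilde{\mathcal K}[\widetilde D_2,\widetilde D_3].
$$
By (3), the error of the second summand is
$$
\widetilde{\mathcal K}[\widetilde D_2,\widetilde D_3-D^\circ]
+\widetilde{\mathcal K}[\widetilde D_2-D^\circ,D^\circ]
+\big\{\widetilde{\mathcal K}[D^\circ,D^\circ]-\mathcal K_{\Sigma,D}[D,D]\big\}.
$$
The last term has $L^q$ norm at most $C\gamma$ by the preceding bounds. Given $\widehat\nu_z$ and fold 1, the middle term is a fixed linear functional, of norm at most $C$, of the error on fold 2. Its $L^q$ norm is therefore at most $C\sqrt{q/n}$.

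Given everything except fold 3, the first term has $L^p$ norm at most $C\sqrt{p/n}\,\|\widetilde D_2\|_F$. The bound (8) also holds for $\widetilde D_2$, so
$$
\big\|\,\|\widetilde D_2\|_F\big\|_q\le C+\sqrt q\,\big\|\,\|\widetilde D_2-D^\circ\|_{\rm op}\big\|_q\le C(1+q/\sqrt n).
$$
The first term thus contributes at most $C(\gamma+q\sqrt p/n)$. ∎

### B.2 Proof of Proposition 1

Let $F$ be one of $\theta,V,G$. For $\theta$ and $V$, take $L=\mathbb R^q$ and $p=q$. Let $\sigma$ be the bound from Lemma 5 on the $L^p$ error of $\widetilde F(z)$. For a real unit vector $u$ and $j\ge1$, define
$$
\widetilde F_j(u)=\frac1{2\pi R^j}\int_0^{2\pi}\widetilde F(Re^{\mathrm i\varphi}u)\,e^{-\mathrm ij\varphi}\,d\varphi .
$$
Cauchy's formula and Minkowski's inequality give $\|\widetilde F_j(u)-F_j(u)\|_p\le\sigma R^{-j}$.

Let $\mathcal N_j$ be a $1/(2j)$-net of the unit sphere of $L$ with at most $(5j)^p$ points. For two coefficient sequences, put
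$$
\Delta(F,F')=\sum_{j\ge1}j^2(R/2)^j\max_{u\in\mathcal N_j}|F_j(u)-F'_j(u)| .
$$
By (7), $\|\Delta(\widetilde F,F)\|_p\le5\sigma\sum_jj^32^{-j}\le C\sigma$.

Choose $\widehat F\in\{F_P:P\in\mathcal P'\}$ to minimize $\Delta(\widetilde F,\cdot)$ up to an additive error $\sigma$. Choosing from a countable dense subset makes this selection, and all later ones, measurable. The triangle inequality gives $\|\Delta(\widehat F,F)\|_p\le C\sigma$.

By Banach's theorem, a homogeneous polynomial of degree $j$ has Lipschitz constant on the unit ball at most $j$ times its supremum norm. Its supremum norm on the sphere of $L$ is therefore at most twice its maximum absolute value on $\mathcal N_j$. Both $\widehat F$ and $F$ vanish at zero, so (5) gives $[\widehat F-F]_L\le C\Delta(\widehat F,F)$. ∎

### B.3 Proof of Theorem 3

Lemmas 2 and 3 apply to the estimated functions, because each belongs to a law in the model.

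*Plug-in rules.* The difference $\widehat G-G$ and its gradient vanish at zero. For $u\in L$ we thus have $|G(\widehat\delta_u)-c^2|\le Cc^2[\widehat G-G]_L$. The radial derivative of $G$ between $\delta_u$ and $\widehat\delta_u$ is at least $\kappa c$, so
$$
|\widehat\delta_u-\delta_u|\le Cc\,[\widehat G-G]_L.\tag{9}
$$
Since $\theta$ vanishes at zero and $V$ vanishes there with its gradient,
$$
\begin{aligned}
|\widehat\theta(\widehat\delta_u)-\theta(\delta_u)|&\le Cc\big([\widehat\theta-\theta]+[\widehat G-G]_L\big),\\
|\widehat V(\widehat\delta_u)-V(\delta_u)|&\le Cc^2\big([\widehat V-V]+[\widehat G-G]_L\big).
\end{aligned}\tag{10}
$$
Minimizing $\widehat V(\widehat\delta_u)$ with $L=\mathbb R^q$ proves the bound on excess variance. Minimizing $\widehat\theta(\widehat\delta_u)$ over a subspace of dimension $k$, with $p=k$, proves the upper bound in Corollary 1.

If $\gamma\le q^{-1/2}$, then $q^{3/2}/n\le\sqrt q\,\gamma^2\le\gamma$, and the plug-in rule also gives the other claims of Theorem 3. Assume from now on that $\gamma>q^{-1/2}$, and use the procedure of Section 3.2. Put
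$$
\mathcal E=[\widehat G-G],\qquad \mathcal F=\gamma+[\widehat\theta-\theta],\qquad a=|\nabla\theta(\delta^*)| .
$$
Note that $\mathcal F\le C$. We show that
$$
\min_{u\in\mathcal U}\operatorname{Reg}(u)\le Cc(\mathcal F+\mathcal E^2).\tag{11}
$$

*A small gradient at the optimum.* For every $u$, Taylor's theorem at $\widehat\delta_u$ and (9) give
$$
\begin{aligned}
|\theta(\delta_u)-\widehat\theta(\widehat\delta_u)|
&\le Cc\mathcal F+Cc\mathcal E|\nabla\widehat\theta(\widehat\delta_u)|+Cc^2\mathcal E^2\\
&\le c|\nabla\widehat\theta(\widehat\delta_u)|^2+Cc(\mathcal F+\mathcal E^2).
\end{aligned}
$$
Let $u^*=\delta^*/|\delta^*|$. Applying this bound at $u_0$ and $u^*$, and using the definition of $u_0$, gives
$$
\operatorname{Reg}(u_0)\le2c|\nabla\widehat\theta(\widehat\delta_{u^*})|^2+Cc(\mathcal F+\mathcal E^2)\le Cc(a^2+\mathcal F+\mathcal E^2).
$$
The last step uses $|\nabla\widehat\theta(\widehat\delta_{u^*})|\le a+\mathcal F+Cc\mathcal E$. This proves (11) when $a\le\max\{\mathcal F,\sqrt{\mathcal F}\}$.

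*A large gradient at the optimum.* Otherwise, the separated set in Step 3 contains a vector $g$ with $|g-\nabla\theta(\delta^*)|\le\mathcal F<a$. In particular, $g\ne0$. By the Lagrange condition, one of $\pm g/|g|$ is within $2\mathcal F/a$ of $N(\delta^*)$. Let $u\in\mathcal U$ be the direction at which the estimated surface has this unit normal.

By (9), $|\nabla\widehat G(\widehat\delta_u)-\nabla G(\delta_u)|\le Cc\mathcal E$, and both gradients have norm of order $c$. Hence
$$
|N(\delta_u)-N(\delta^*)|\le C(\mathcal E+\mathcal F/a).
$$
Lemma 2(a) and (b) give $\operatorname{Reg}(u)\le Cc(\mathcal E^2+\mathcal F^2/a^2)\le Cc(\mathcal E^2+\mathcal F)$. This proves (11).

*Selection from the list.* Let $p=\gamma^{-2}\in[2,q]$. Lemma 3 gives $|\mathcal U|^{1/p}\le C$, and $q\sqrt p/n\le\gamma$. Condition on the first half of the sample. Proposition 1, (7) and (9) then give
$$
\mathbb E\max_{u\in\mathcal U}|\check\delta_u-\delta_u|\le Cc\gamma .
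$$
This proves the claim about $\check\delta=\check\delta_{\widehat u}$. Moreover, $|\widehat\theta(\check\delta_u)-\theta(\delta_u)|\le Cc\mathcal F+C|\check\delta_u-\delta_u|$. Combining these bounds with (11) and Proposition 1 yields
$$
\mathbb E\operatorname{Reg}(\widehat u)\le Cc\big(\gamma+\mathbb E\mathcal F+\mathbb E\mathcal E^2\big)\le Cc\big(\gamma+q^3/n^2\big).\qquad∎
$$

The upper bounds in Theorems 1 and 2 follow from Theorem 3, (6) and $\zeta=C\sqrt{q/n}$.

## Appendix C: Lower bounds

In all constructions, $X$ is uniform on $\{1,\dots,J\}$ and independent of $(W,Y)$, and $Y\in\{-1,1\}$. We first choose a small constant $\eta\le1/16$ and then take $q_0$ large. Every minimax risk is bounded below by a Bayes risk.

We use the following information inequality, in the style of Russo and Zou (2016).

**Lemma 6 (Recovering a direction).** *Let $v$ be uniform on $\{\pm\ell^{-1/2}\}^\ell$, and let the data have law $\bar P_v$ given $v$. Suppose that some law $\bar Q$ satisfies $\operatorname{KL}(\bar P_v\|\bar Q)\le\eta^2\ell$ for all $v$. Then every estimator with $|\widehat v|\le1$ satisfies*
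$$
\mathbb E|v^\top\widehat v|\le2\eta+2\ell^{-1/2}.
$$

*Proof.* If the data are drawn from $\bar Q$ independently of $v$, Hoeffding's lemma gives $\mathbb Ee^{\lambda|v^\top\widehat v|}\le2e^{\lambda^2/(2\ell)}$. The variational formula for relative entropy then gives
$$
\lambda\,\mathbb E|v^\top\widehat v|\le\eta^2\ell+\log2+\lambda^2/(2\ell)
$$
under the true joint law. Optimize over $\lambda>0$. ∎

### C.1 The terms of order $\sqrt{q/n}$

Let $v$ be uniform on $\{\pm q^{-1/2}\}^q$, and let $\rho=\eta\min\{1,\sqrt{q/n}\}$.

*Optimal direction.* Take $W$ uniform on $[-\sqrt3,\sqrt3]^q$ and $\mathbb E(Y\mid W)=\rho\sin(v^\top W)$. Then $\theta=\rho\bar\theta$, where $\bar\theta$ is the effect for $\rho=1$. The inequality
$$
y\sin y\ge y^2-y^4/6\tag{12}
$$
and $\mathbb E(v^\top W)^4\le3$ give $|\nabla\bar\theta(0)|\ge1/2$. By Lemma 2(c), the minimizer is unique.

Consider the map that exchanges coordinates $i$ and $j$ and multiplies both by $\operatorname{sign}(v_iv_j)$. It is orthogonal and preserves the law of $(W,Y)$, so it fixes $\delta^*$. As this holds for all $i,j$, the vector $\delta^*$ is parallel to $v$. Lemma 2(c) now gives
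$$
\operatorname{Reg}(u)\ge\kappa c\rho\,(1-|v^\top u|).
$$

*Efficient direction.* Take $W\sim\mathcal N(0,I+\rho vv^\top)$, and let $Y$ be an independent sign. Then $G(\delta)=|\Sigma\delta|^2$ and $\log\{1+V(\delta)\}=\delta^\top\Sigma\delta$. With $y=(v^\top u)^2$,
$$
\log\{1+V(\delta_u)\}=c^2\frac{1+\rho y}{1+(2\rho+\rho^2)y}.
$$
The derivative in $y$ is at most $-c^2\rho/16$. Since $\log(1+\cdot)$ is $1$-Lipschitz on $[0,\infty)$,
$$
\operatorname{Exc}(u)\ge\kappa c^2\rho\,(1-|v^\top u|).
$$

In both families, the relative entropy of the sample with respect to the law with $\rho=0$ is at most $n\rho^2\le\eta^2q$. Lemma 6 gives the lower bounds $\kappa c\rho$ and $\kappa c^2\rho$.

### C.2 A family with hidden third moments

Let $q_0\le k\le q$, $\ d=\lfloor(q-1)/3\rfloor$ and $\ell=\lfloor(k-1)/3\rfloor$. Theorems 1 and 2 use $k=q$. Partition the exposures as
$$
W=(T,U,S_1,S_2,W^\circ)\in\mathbb R\times\mathbb R^\ell\times\mathbb R^d\times\mathbb R^d\times\mathbb R^{q-1-\ell-2d},
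$$
and write $S=(S_1,S_2)$. Let $Q$ be either the uniform law on $[-\sqrt3,\sqrt3]^q$ or the standard normal law.

Draw $v$ uniformly from $\{\pm\ell^{-1/2}\}^\ell$. Independently, draw $A\in\mathbb R^{d\times d}$ with independent $\mathcal N(0,1/(16d^2))$ entries. For a fixed $\iota\in\{0,1\}$, define the exposure law by
$$
\frac{dP_{v,A}}{dQ}=1+\rho\,h_v(T,U)\,\phi_A(S),\qquad \rho^2=\eta\min\Big\{1,\frac{d\sqrt\ell}n\Big\},
$$
where
$$
h_v=\iota\sin T+\sin(v^\top U),\qquad \phi_A=\sin(S_1^\top AS_2).
$$
The conditional law of $Y$ will not depend on $(v,A)$.

*Membership in the model.* Under $Q$, both $h_v$ and $\phi_A$ have mean zero, and $\phi_A$ is even in $S$. Their product is therefore orthogonal to every polynomial of degree at most two. Since $\rho\le1/4$, the density ratio lies in $[1/2,3/2]$. Thus $P_{v,A}$ is a probability law with mean zero and covariance $I$.

The law $Q$ has log-Sobolev constant at most $2$, since the uniform law is the image of the normal law under a $\sqrt{6/\pi}$-Lipschitz map. Reweighting by a density multiplies this constant by at most the ratio of its supremum to its infimum (Holley and Stroock, 1987). Hence (A2) holds with constant $6$.

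**Lemma 7 (Information about $v$).** *The mixture $\bar P_v=\mathbb E_AP_{v,A}^{\otimes n}$ satisfies*
$$
\operatorname{KL}(\bar P_v\|Q^{\otimes n})\le\frac{n^2\rho^4}{8d^2}\le\eta^2\ell .
$$

*Proof.* Let $A'$ be an independent copy of $A$, and put $\Psi(A,A')=\mathbb E_Q[\phi_A\phi_{A'}]$ and $\sigma_v^2=\mathbb E_Qh_v^2\le2$. Then
$$
1+\chi^2(\bar P_v\|Q^{\otimes n})=\mathbb E(1+\rho^2\sigma_v^2\Psi)^n\le\mathbb E\exp(n\rho^2\sigma_v^2\Psi).
$$
For fixed $A$, the function $\Psi(A,\cdot)$ is odd, so it has mean zero. It is also $1$-Lipschitz in Frobenius norm, because
$$
|\Psi(A,A')-\Psi(A,A'')|\le\mathbb E_Q|S_1^\top(A'-A'')S_2|\le\|A'-A''\|_F .
$$
Gaussian concentration gives $\mathbb E_{A'}e^{\lambda\Psi}\le e^{\lambda^2/(32d^2)}$. Take $\lambda=n\rho^2\sigma_v^2$ and use $\operatorname{KL}\le\log(1+\chi^2)$. ∎

The variables $X$ and $Y$ add no information about $v$, so Lemma 6 applies to the full sample.

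*The budget on a plane.* Call $A$ *good* if
$$
1/8\le\|A\|_F\le1/2,\qquad \|A\|_{\rm op}\le d^{-1/2}.
$$
We have $\mathbb E\|A\|_F^2=1/16$, and the standard bound for Gaussian matrices gives $\mathbb E\|A\|_{\rm op}\le1/(2\sqrt d)$. By Gaussian concentration, $A$ is good with probability at least $3/4$ for $q\ge q_0$.

Fix a good $A$ and put $B=\mathbb E_Q[SS^\top\phi_A(S)]$. Then $\|B\|_{\rm op}\le1$. The variable $\Gamma=S_1^\top AS_2$ satisfies $\mathbb E_Q\Gamma^2=\|A\|_F^2$ and $\mathbb E_Q\Gamma^4\le9\|A\|_F^4$. By (12),
$$
\|B\|_F\ge\frac{\mathbb E_Q[\Gamma\sin\Gamma]}{\|A\|_F}\ge\frac58\|A\|_F\ge\frac5{64}.
$$
Let $\lambda_i$ be the eigenvalues of $B$, and define $\Phi(y)=\sum_i(\sqrt{1+y\lambda_i}-1)^2$. For $0<|y|\le1/2$,
$$
\frac{\Phi'(y)}y=\sum_i\frac{\lambda_i\{1-(1+y\lambda_i)^{-1/2}\}}y\ge\frac14\|B\|_F^2\ge\kappa .\tag{13}
$$

Identify $v$ with a vector supported on the block $U$, and consider tilts $\delta=te_1+sv$. Since $\mathbb E_Q\phi_A=0$, the normalizer is the same as under $Q$. The tilted law therefore has density $1+\rho h_v\phi_A$ relative to the tilt $Q_\delta$ of $Q$. Its first two moments agree with those of the product law $Q_\delta$, except that the covariance of $S$ is $I+\rho bB$, where
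$$
b=\iota b_1(t)+b_2(s),\qquad b_1(t)=\mathbb E_{Q_\delta}\sin T,\qquad b_2(s)=\mathbb E_{Q_\delta}\sin(v^\top U).
$$
The baseline covariance is $I$ and the tilted covariance is block diagonal. Writing $G_Q$ for the Gelbrich function of $Q$, we obtain the exact identity
$$
G(te_1+sv)=G_Q(te_1)+G_Q(sv)+\Phi(\rho b).\tag{14}
$$

Each $b_i$ is an incremental effect under $Q$ for a bounded outcome. We have $b_i(0)=0$, and (12) gives $1/2\le b_i'(0)\le1$. By Lemma 2, after decreasing $c_0$,
$$
1/4\le b_i'\le2\tag{15}
$$
at all arguments of absolute value at most $\max_{\mathcal M_c}|\delta|$.

### C.3 Lower bounds in Theorem 1 and Corollary 1

Take $Q$ uniform, $\iota=1$ and $\mathbb E(Y\mid W)=T/2$. These laws lie in the submodel of Theorem 1. Fix $v$ and a good $A$.

*Location of the optimum.* Since $\nabla\theta(0)=e_1/2$, Lemma 2(c) applies and $\delta^*$ is unique. The law of $(W,Y)$ is preserved by $S\mapsto-S$, by $W^\circ\mapsto-W^\circ$, and by the signed exchanges of Appendix C.1 acting on $U$. These orthogonal maps must fix $\delta^*$. Hence
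$$
\delta^*=te_1+sv
$$
for some $t,s$. In particular, $\delta^*$ is supported on the first $k$ coordinates, so it is also optimal for the restricted search.

*Size of the compensating tilt.* On this plane, $\theta$ depends only on $t$. The Lagrange multiplier is nonzero, so $\partial_sG=0$ at $\delta^*$. By (14),
$$
\frac d{ds}G_Q(sv)=-\rho\,b_2'(s)\,\Phi'(\rho b).
$$
The left side has absolute value at most $C|s|$. By (13) and (15),
$$
C|s|\ge\kappa\rho^2|b|\ge\kappa\rho^2\big(|t|/4-2|s|\big).
$$
Thus $|s|\ge\kappa\rho^2|t|$. Since $|\delta^*|\asymp c$, it follows that $|s|\ge\kappa\rho^2c$.

*Regret.* For a direction $\widehat u$, let $\widehat v$ be its $U$ block normalized to unit length, or zero if that block vanishes. The $U$ block of $\delta_{\widehat u}$ is a multiple of $\widehat v$, so
$$
|\delta_{\widehat u}-\delta^*|^2\ge s^2\{1-(v^\top\widehat v)^2\}\ge s^2(1-|v^\top\widehat v|).
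$$
Lemma 2(c) gives $\operatorname{Reg}(\widehat u)\ge\kappa c\rho^4(1-|v^\top\widehat v|)$ for good $A$. Regret is nonnegative for every $A$. Averaging over the prior and applying Lemmas 6 and 7 gives
$$
\mathbb E\operatorname{Reg}(\widehat u)\ge\kappa c\rho^4\Big(\frac34-2\eta-2\ell^{-1/2}\Big)\ge\kappa c\min\Big\{1,\frac{kq^2}{n^2}\Big\}.
$$
This proves the lower bound in Corollary 1. With $k=q$ and Appendix C.1, it completes the proof of Theorem 1. ∎

### C.4 Lower bound in Theorem 2

If $n>q^2$, then $q^{3/2}/n<\sqrt{q/n}$ and Appendix C.1 suffices. Assume $n\le q^2$. Take $k=q$, $\ Q$ normal and $\iota=0$, and let $Y$ be an independent sign. Fix $v$ and a good $A$, and put $\alpha=d^{-1/2}$. In this subsection, constants do not depend on $\eta$ until it is chosen.

*The cumulant function.* Tilting $Q$ translates it, so
$$
\log\nu_\delta=\tfrac12|\delta|^2+\Lambda(\delta),\qquad
\Lambda(\delta)=\log\big\{1+\rho e^{-1/2}\sin(v^\top\delta_U)\,\chi(\delta_S)\big\},
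$$
where $\chi(y)=\mathbb E_Q\phi_A(S+y)$. The function $\chi$ is even and $\chi(0)=0$.

Let $|y|\le1$. In any unit direction, the first two derivatives of $(S_1+y_1)^\top A(S_2+y_2)$ have $L^2$ norm at most $C\alpha$. Hence
$$
\|\nabla^2\chi(y)\|_{\rm op}\le C\alpha,\qquad |\nabla\chi(y)|\le C\alpha|y|,\qquad |\chi(y)|\le C\alpha|y|^2 .
$$
Gaussian integration by parts gives $\nabla^2\chi(y)=\mathbb E_Q[\phi_A(S+y)(SS^\top-I)]$. Since $\operatorname{Var}(S^\top MS)=2\|M\|_F^2$ for symmetric $M$, this implies $\|\nabla^2\chi(y)\|_F\le\sqrt2$. For $|\delta|\le1$ we conclude that
$$
|\Lambda|\le C\rho\alpha|\delta|^2,\qquad |\nabla\Lambda|\le C\rho\alpha|\delta|,\qquad
\|\nabla^2\Lambda\|_F\le C\rho\big(|v^\top\delta_U|+\alpha|\delta|\big).
$$

*An arbitrary direction.* The tilted mean is $\delta+\nabla\Lambda$ and the tilted covariance is $I+\nabla^2\Lambda$. Since $(\sqrt{1+y}-1)^2\le y^2$ for $y\ge-1$,
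$$
G(\delta)\le|\delta|^2+C\rho\alpha|\delta|^2+C\rho^2(v^\top\delta_U)^2 .
$$
Also $\log\{1+V(\delta)\}=|\delta|^2+\Lambda(2\delta)-2\Lambda(\delta)$. Evaluating both expressions at $\delta_u$, whose norm is of order $c$, gives
$$
\log\{1+V(\delta_u)\}\ge c^2\big\{1-C\rho\alpha-C\rho^2|v^\top u_U|\big\}.\tag{16}
$$

*The hidden direction.* At $\delta_v=sv$ we have $\Lambda(\delta_v)=\Lambda(2\delta_v)=0$ and $G_Q(sv)=s^2$. By (13)–(15),
$$
\log\{1+V(\delta_v)\}=s^2=c^2-\Phi\big(\rho b_2(s)\big)\le c^2(1-\kappa\rho^2).\tag{17}
$$

*Excess variance.* Because $n\le q^2$, we have $\alpha/\rho\le C\eta^{-1/2}q^{-1/4}$. Subtracting (17) from (16) shows that, for good $A$,
$$
\operatorname{Exc}(u)\ge c^2\rho^2\big\{\kappa-C\eta^{-1/2}q^{-1/4}-C|v^\top u_U|\big\}.
$$
Excess variance is nonnegative for every $A$. Average over the prior, and apply Lemmas 6 and 7 with $\widehat v=\widehat u_U$:
$$
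\mathbb E\operatorname{Exc}(\widehat u)\ge c^2\rho^2\Big\{\tfrac34\kappa-C\eta^{-1/2}q^{-1/4}-C\eta-C\ell^{-1/2}\Big\}.
$$
Choose $\eta$ small and then $q_0$ large. The right side is then at least a constant multiple of $c^2\min\{1,q^{3/2}/n\}$. For $n\le q^2$ this has the order stated in Theorem 2. ∎
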